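\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb E}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cT}{\mathcal T}
\newcommand{\cF}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}

\title{\bf Rotational Symmetry Breaking by a Fermion Determinant:\\ Exact Vacua of the Gaussian Four-Matrix Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study Nishimura's model of four Gaussian Hermitian $N\times N$ matrices coupled to $K$ flavours of Weyl fermions. Its weight is complex. A vacuum is selected by an anisotropic mass term $\varepsilon h$, which is removed after the limit $N\to\infty$, $K/N\to r$. For every $0<r<\infty$ we prove that the moment of inertia tensor tends to $\frac12+2(1+r)^2\int_\Omega vv^T\,dv$, where $\Omega$ is the part of the three-sphere, of normalized volume $1/(1+r)$, on which $v\cdot hv$ is smallest. The $SO(4)$ symmetry is therefore spontaneously broken. There is a two-parameter family of inequivalent degenerate vacua, and the generic one has no continuous symmetry, whereas approximate methods had singled out an $SO(2)$ symmetric vacuum. With three matrices and even $K$ the weight is non-negative, and we prove that the symmetry is unbroken.
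\end{abstract}

\section{Introduction}

In the IKKT model \cite{IKKT}, space-time is described by ten Hermitian matrices. A space-time of lower dimension can emerge only if the rotational symmetry breaks at large $N$ \cite{AIKKT}. The mechanism proposed for this is the phase of the fermion integral \cite{NV}. Vernizzi and Wheater \cite{VW} asked whether a phase is needed. They solved a class of models with a real action, found symmetry breaking only on a critical boundary of the parameter space, and suggested that complex actions might produce other patterns. Their models can be solved because the action depends only on the tensor $T_{\mu\nu}=\Tr(X_\mu X_\nu)/N$. A fermion determinant is not of this kind.

The standard test case with a fermion determinant is due to Nishimura \cite{N}. It has four Gaussian matrices and $K=rN$ flavours of Weyl fermions. A saddle-point calculation, valid to first order in $r$, gives the breaking $SO(4)\to SO(3)$ \cite{N,NOS}. At finite $r$ the Gaussian expansion was carried to ninth order, with the conclusion that an $SO(2)$ symmetric vacuum has lower free energy than the $SO(3)$ symmetric one \cite{NOS}. The model then became a benchmark for methods that address the sign problem, such as the factorization method \cite{AAN} and the complex Langevin method \cite{IN}. The latter also indicated $SO(2)$. To our knowledge there has been no exact result for the order parameter, and no proof of symmetry breaking, at any fixed $r>0$.

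In this paper we compute the order parameter for every $r>0$ and every direction of the quadratic source. Changing this direction turns out to change the eigenvalues of $\langle T\rangle$ continuously, even after the strength of the source has been sent to zero. With the prescription of \cite{VW,N}, in which all the masses are different, the four eigenvalues are all different.

The plan is the following. In Section \ref{model} we define the model, state the result, and prove it in the simple case in which two masses are equal. There we also treat the three-matrix model, whose determinant is real. Section \ref{gen} deals with four different masses, starting from an exact reduction to a one-matrix integral. Section \ref{conc} compares the result with earlier calculations. Two identities on partitions are derived in the Appendix.

\section{The model}\label{model}

Let $X_1,\dots,X_4$ be $N\times N$ Hermitian matrices. With $\Gamma_j=i\sigma_j$ for $j\le3$ and $\Gamma_4=1$, put
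\[
\cD=\sum_\mu\Gamma_\mu\otimes X_\mu=\begin{pmatrix}W&Z\\-Z^\dagger&W^\dagger\end{pmatrix},
\qquad W=X_4+iX_3,\quad Z=X_2+iX_1 .
\]
For a positive integer $K$ and a real positive definite $4\times4$ matrix $\Lambda$, the partition function is
\begin{equation}\label{Z}
\cZ[\Lambda]=\int\prod_\mu dX_\mu\;e^{-\frac{N^2}{2}\tr(\Lambda T)}\,(\det\cD)^K,
\qquad T_{\mu\nu}=\frac1N\Tr X_\mu X_\nu .
\end{equation}
Averages with this complex weight are written $\langle\cdot\rangle_\Lambda$. A rotation multiplies $\cD$ on both sides by elements of $SU(2)$, so $\det\cD$ is $SO(4)$ invariant. We may therefore take $\Lambda=\mathrm{diag}(\lambda_\mu)$, with the entries in any order. Rotations which reverse two axes then show that $\langle T\rangle_\Lambda$ is diagonal, and
\begin{equation}\label{der}
\langle T_{\mu\mu}\rangle_\Lambda=-\frac{2}{N^2}\frac{\partial\log\cZ}{\partial\lambda_\mu}.
\end{equation}

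Throughout, $K/N\to r\in(0,\infty)$ as $N\to\infty$, and
\[
n=N+K,\qquad \gamma=\lim N/n=1/(1+r).
\]
We set $\Lambda=1+\varepsilon h$ and take $N\to\infty$ first. Accordingly $o(\varepsilon^j)$ denotes a quantity $R$ such that $\lim_{\varepsilon\downarrow0}\limsup_{N\to\infty}|R|/\varepsilon^j=0$.

Let $dv$ be the uniform probability measure on the unit sphere $S^3\subset\mathbb R^4$. For real symmetric $h$, let $\varphi(h)$ be the minimum of $\int_\Omega v\cdot hv\,dv$ over sets $\Omega$ of measure $\gamma$. If $h$ is not a multiple of the identity, the minimizer is unique up to null sets. It is the sublevel set
\[
\Omega(h)=\{v\in S^3:\ v\cdot hv\le t_\gamma\}\qquad\text{of measure }\gamma .
\]
Hence the concave function $\varphi$ is $C^1$ near such an $h$, with gradient $\int_{\Omega(h)}vv^Tdv$. Define
\begin{equation}\label{answer}
\cF(h)=\frac14\tr h+\frac{\varphi(h)}{\gamma^2},\qquad
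\cT(h)=2\nabla\cF(h)=\frac12+2(1+r)^2\int_{\Omega(h)}vv^T\,dv .
\end{equation}

\begin{theorem}\label{main}
Let $0<r<\infty$, and let $h$ be real symmetric and not a multiple of the identity. For each small $\varepsilon>0$ we have $\cZ[1+\varepsilon h]>0$ for all large $N$. Moreover
\[
\frac1{N^2}\log\frac{\cZ[1+\varepsilon h]}{\cZ[1]}=-\varepsilon\cF(h)+o(\varepsilon),
\qquad
\langle T\rangle_{1+\varepsilon h}=\cT(h)+o(1).
\]
\end{theorem}

We call $\cT(h)$ the vacuum selected by $h$. By the first formula, all these vacua have the same free energy at order $N^2$.

\begin{corollary}
We have $\cT(h')=\cT(h)$ if and only if $h'=ah+b$ with $a>0$ and $b$ real. A rotation fixes $\cT(h)$ if and only if it fixes $h$. In particular $\cT(h)$ is never isotropic, it has four distinct eigenvalues whenever $h$ does, and modulo rotations the vacua form a two-parameter family.
\end{corollary}

\begin{proof}
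If $\cT(h')=\cT(h)$, then $\Omega(h')$ is a minimizer for $h$, so the two sets agree almost everywhere. The indefinite quadratic forms $h-t_\gamma$ and $h'-t'_\gamma$ then change sign on the same cone, and so are positive multiples of each other. The converse is clear. If $h'$ is a rotation of $h$, comparing spectra gives $a=1$ and $b=0$.
\end{proof}

We begin the proof of Theorem \ref{main} with the case of a repeated eigenvalue, say $h_1=h_2$. Rescale the matrices so that the Gaussian weight is $\exp(-\frac12\sum\lambda_\mu\Tr X_\mu^2)$. Since $\lambda_1=\lambda_2$, the entries of $Z$ are independent complex Gaussians of variance $2/\lambda_1$. Let $Y$ be a $K\times K$ matrix with entries of the same kind. We claim that for fixed $W$
\begin{equation}\label{dual}
\E_Z(\det\cD)^K=\E_Y\,|\det(W\otimes1-1\otimes Y)|^2 .
\end{equation}
This is a colour--flavour duality of a familiar type \cite{N,NK}. Write $(\det\cD)^K$ as the Grassmann integral of
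\[
\exp\sum_{f=1}^K\big(\bar\psi^fW\psi^f+\bar\chi^fW^\dagger\chi^f+\bar\psi^fZ\chi^f-\bar\chi^fZ^\dagger\psi^f\big).
\]
The average over $Z$ replaces the last two terms by $\frac2{\lambda_1}\sum_{f,g}(\bar\psi^f\psi^g)(\bar\chi^g\chi^f)$. The average of $\exp[-\sum_{f,g}(Y_{fg}\bar\psi^f\psi^g+\bar Y_{fg}\bar\chi^g\chi^f)]$ over $Y$ gives the same factor. Integrating out the fermions proves (\ref{dual}).

The right side of (\ref{dual}) involves only the eigenvalues $z_1,\dots,z_N$ of $W$ and $z_{N+1},\dots,z_n$ of $Y$. We bring both matrices to triangular form and integrate over the entries above the diagonal \cite{Gin}. The two Jacobians combine with (\ref{dual}) into a single Vandermonde determinant $\Delta(z)=\prod_{i<j}(z_i-z_j)$. With $z_i=x_i+iy_i$, and up to a positive factor independent of $\Lambda$,
\begin{equation}\label{gas}
\cZ[\Lambda]\propto\frac{\lambda_1^{K(K+1)/2-N^2}}{(\lambda_3+\lambda_4)^{N(N-1)/2}}
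\int_{\mathbb C^n}|\Delta(z)|^2\,
e^{-\frac12\sum_{i\le N}(\lambda_4x_i^2+\lambda_3y_i^2)-\frac{\lambda_1}2\sum_{i>N}|z_i|^2}\,d^{2n}z .
\end{equation}
At $\Lambda=1$ this is the Ginibre gas of $n$ identical particles. The source distinguishes $N$ of them, and an arbitrarily weak source makes the two species separate.

To see this, rescale $z$ by $\sqrt{2n}$. By symmetry we may average the integrand of (\ref{gas}) over the choice of the $N$ distinguished particles. This average is within a factor $2^n$ of its largest term. The ratio of the integrals at $1+\varepsilon h$ and at $1$ is thus $e^{O(n)}\,\E\,e^{-\varepsilon n^2\Xi}$, where the expectation is in the Ginibre gas and
\[
\Xi=\frac{h_1}n\sum_{i=1}^n|z_i|^2+\frac1n\min_{|I|=N}\sum_{i\in I}\big[(h_4-h_1)x_i^2+(h_3-h_1)y_i^2\big].
\]
The empirical measure of the gas lies in any given weak neighbourhood of the uniform law on the unit disc, except with probability $e^{-cn^2}$ \cite{HP}. Its second moment concentrates at $1/2$ at the same speed, because $n\sum|z_i|^2$ has the Gamma distribution of shape $n(n+1)/2$. The uniform law on the disc is the law of $v_4+iv_3$ on $S^3$. So for every $\delta>0$ there is $c(\delta)>0$ such that, for large $n$,
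\[
\mathbb P(|\Xi-\Xi_*|>\delta)\le e^{-c(\delta)n^2},\qquad \Xi_*=\tfrac12h_1+\varphi(h)-\gamma h_1 .
\]
The Gamma distribution also gives $\E e^{2\varepsilon n^2|\Xi|}\le e^{C\varepsilon n^2}$ for small $\varepsilon$. By the Cauchy--Schwarz inequality the exceptional event is negligible when $\varepsilon\ll c(\delta)$. Hence $n^{-2}\log\E e^{-\varepsilon n^2\Xi}=-\varepsilon\Xi_*+o(\varepsilon)$. Including the prefactor in (\ref{gas}), we find
\[
\frac1{\varepsilon N^2}\log\frac{\cZ[1+\varepsilon h]}{\cZ[1]}
=\Big(\frac{r^2}2-1\Big)h_1-\frac{h_3+h_4}4-(1+r)^2\Xi_*+o(1)=-\cF(h)+o(1).
\]
By (\ref{gas}), the left side is a convex function of $(h_1,h_3,h_4)$ plus a term whose second derivatives are $O(\varepsilon)$. The derivative of a convex function lies between its left and right difference quotients, so the gradients converge wherever $\cF$ is differentiable. Together with (\ref{der}) and $\langle T_{11}\rangle=\langle T_{22}\rangle$, this proves Theorem \ref{main} when $h$ has a repeated eigenvalue.

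The same duality applies to the three-matrix model obtained by setting $X_4=0$ in (\ref{Z}). Its determinant is real. The following statement was predicted in \cite{N}.

\begin{theorem}\label{three}
In the three-matrix model with $K$ even and $0<r<\infty$, we have $\langle T\rangle_{1+\varepsilon h}=1+\frac23r+o(1)$ for every real symmetric $3\times3$ matrix $h$.
\end{theorem}

\begin{proof}
At $\Lambda=1$ the weight defines an $SO(3)$ invariant probability measure. By (\ref{dual}), the rescaled eigenvalues of $W=iX_3$ are distributed as the first $N$ particles of the gas $|\Delta(z)|^2e^{-n\sum|z_i|^2}$ on $(i\mathbb R)^N\times\mathbb C^K$. Let $\rho_1,\rho_2$ be the empirical measures of the two species, with mass $1/n$ per particle.

The usual large deviation argument \cite{BG,HP} applies to this gas. Truncating the logarithm gives the upper bound, and Jensen's inequality with mollified measures gives the lower bound on the normalization. So $(\rho_1,\rho_2)$ concentrates, at speed $n^2$, on the minimizers of
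\[
\int|z|^2d\rho-\iint\log|z-z'|\,d\rho\,d\rho,\qquad\rho=\rho_1+\rho_2 .
\]
This energy is strictly convex in the probability measure $\rho$, and the only constraint on $\rho$ is $\rho(i\mathbb R)\ge\gamma$. The minimizing $\rho$ is therefore unique. It has $\rho(i\mathbb R)=\gamma$, since otherwise mixing in a little of the unconstrained minimizer, the uniform law on the disc, would lower the energy. Thus $\rho_1$ is the restriction of $\rho$ to $i\mathbb R$, and is unique too.

The total second moment is again Gamma distributed and concentrates at $1/2$. By scaling, this is also the second moment of the minimizer. Hence the second moment of $\rho_1$, and with it $T_{33}$, concentrates at a constant at speed $N^2$. By rotation invariance the same holds for $e\cdot Te$ for each unit vector $e$, so $T$ concentrates at a multiple of the identity. Finally $N^2\tr T/2$ is Gamma distributed and $\langle\tr T\rangle=3+2K/N$. This fixes the multiple. It also shows, by Cauchy--Schwarz as above, that the concentration survives a small source.
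\end{proof}

\section{Generalization}\label{gen}

When the four masses are different, (\ref{dual}) is not available. We shall pass instead to a one-matrix integral, and from there to a gas of $n$ particles on the integers. That gas has weights of both signs, but the negative ones are exponentially rare.

\subsection*{A one-matrix integral}

Put $s_\mu=1/\lambda_\mu$, and let $P(s)$ be the normalized Gaussian average of $(\det\cD)^K$ in the rescaled variables. Then $\cZ[\Lambda]\propto\prod_\mu s_\mu^{N^2/2}P(s)$, and $P$ is a homogeneous polynomial of degree $NK$. Let $e_k$ be the elementary symmetric functions of the $s_\mu$, and set
\begin{equation}\label{F}
F(y,y')=1-e_1\frac{y+y'}2+e_2\,yy'-e_3\,yy'\frac{y+y'}2+e_4\,y^2y'^2 .
\end{equation}
A polynomial of this form is determined by its diagonal, $F(y,y)=\prod_\mu(1-s_\mu y)$.

\begin{theorem}\label{exact}
For all $N$, $K$ and $s$, we have $P(s)=2^{NK}\prod_{j=0}^{N-1}\frac{(K+j)!}{j!}\;Q(s)$, where
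\begin{equation}\label{Q}
Q(s)=\frac1{N!}\oint\prod_{i=1}^N\frac{dy_i}{2\pi i\,y_i^{\,n}}\;\prod_{i\ne j}(y_i-y_j)\prod_{i,j=1}^NF(y_i,y_j)^{-1/2}
\end{equation}
and the contours are small circles around the origin.
\end{theorem}

\begin{proof}
Wick's rule defines $P$ for any covariance $\E(X_\mu)_{ij}(X_\nu)_{kl}=\mathsf s_{\mu\nu}\delta_{il}\delta_{jk}$ with $\mathsf s$ complex symmetric. By $SO(4)$ invariance, $P$ is a polynomial in the coefficients of the characteristic polynomial of $\mathsf s$. It suffices to treat one covariance for each characteristic polynomial. We take
\[
\cD=\begin{pmatrix}M_1&L\\M_2&M_3+L^\dagger\end{pmatrix}.
\]
Here $L$ has independent complex Gaussian entries of variance one. The $M_a$ are complex combinations of Gaussian Hermitian matrices independent of $L$, with $\E(M_a)_{ij}(M_b)_{kl}=C_{ab}\delta_{il}\delta_{jk}$, $C_{11}=1$ and $C_{12}=0$.

We have $\det\cD=\det M_1\det H$, where $H=M_3+L^\dagger-M_2M_1^{-1}L$. For an auxiliary $N\times N$ matrix $Y$,
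\[
(\det H)^K=\det(\partial_Y)^Ke^{\Tr YH}\big|_{Y=0},\qquad
\E_Le^{\Tr YH}=e^{\Tr YM_3-\Tr Y^2M_2M_1^{-1}} .
\]
The substitution $Y\to M_1Y$ absorbs the factor $(\det M_1)^K$ and removes the inverse:
\[
\E_L(\det\cD)^K=\det(\partial_Y)^K\,e^{\Tr M_1Y(M_3-M_2Y)}\big|_{Y=0}.
\]
The exponent is now quadratic in the $M_a$. For small $Y$ the average of the exponential is holomorphic and conjugation invariant. For $Y=\mathrm{diag}(y_i)$ it factorizes over the pairs $\{i,j\}$, and equals $\prod_{i,j}\hat F(y_i,y_j)^{-1/2}$ with
\[
\hat F(y,y')=(1-C_{13}y)(1-C_{13}y')-yy'\big[C_{33}-C_{23}(y+y')+C_{22}\,yy'\big].
\]
This is an arbitrary polynomial of the form (\ref{F}). For $N=1$ we have $\det\cD=\sum X_\mu^2$, and summing over $K$ shows that $\hat F(y,y)=\det(1-2y\,\mathsf s)$. So every characteristic polynomial occurs, and $\hat F(y,y')=F(2y,2y')$.

By $GL(N)$ covariance, $\det(\partial_Y)^K|_{Y=0}$ annihilates every Schur function of $Y$ except $(\det Y)^K$. On that one it gives $\prod_{j<N}(K+j)!/j!$, by Cayley's identity. Weyl's integration formula for the coefficient of $(\det Y)^K$ gives (\ref{Q}).
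\end{proof}

\subsection*{A gas on the integers}

We parametrize the masses by theta functions. For $A,B>0$ and small $\eta>0$, put
\[
a=e^{-A},\quad b=e^{-B},\quad p=(ab)^2,\quad q=e^{-\eta},\quad (z_1,z_2,z_3,z_4)=(\sqrt p,-\sqrt p,-1,1).
\]
Write $(z;p)=\prod_{j\ge0}(1-zp^j)$, $\theta(z)=(z;p)(p/z;p)$ and $\vartheta(z)=z\theta'(z)/\theta(z)$. Recall that $\theta(pz)=\theta(1/z)=-\theta(z)/z$. Define
\[
y(z;x)=\frac{\theta(z/x)\,\theta(qzx)}{\theta(qz/x)\,\theta(zx)},\qquad y(z)=y(z;a),\qquad t(z)=\vartheta(z/a)-\vartheta(za).
\]
Then
\begin{equation}\label{H}
\log y(z_\mu)=\eta H_\mu(A,B,\eta),\qquad H_\mu(A,B,0)=t(z_\mu)=:h_\mu(A,B),
\end{equation}
where $H$ is smooth, also at $\eta=0$.

\begin{lemma}\label{equil}
Any $h_1<h_2<h_3<h_4$ equals $h(A,B)$ for some $A,B>0$, after a positive rescaling and a shift. The pair $(A,B)$ is a local coordinate system for $h$ modulo these operations. For this normalized $h$, let $\rho_h$ be the density of $v\cdot hv$, and let $g(t)=\mathrm{p.v.}\int\rho_h(t')\,dt'/(t-t')$. Both functions are continuous, and:
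\begin{enumerate}
\item $0<\rho_h<1$ on the two open ``bands'' $(h_1,h_2)$ and $(h_3,h_4)$;
\item on $[h_2,h_3]$ we have $\rho_h=1$ and $\int_{-\infty}^t\rho_h=t$;
\item $g=-B$ on $[h_1,h_2]$, $g=A$ on $[h_3,h_4]$, $-B<g<A$ elsewhere, and $g(\pm\infty)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $G(t)=\int dv/(t-v\cdot hv)$. A four-dimensional Gaussian integral in polar coordinates gives $G'(t)=-\prod_\mu(t-h_\mu)^{-1/2}$. So $G$ is a Schwarz--Christoffel map of the upper half-plane onto a rectangle, with $G(\infty)=0$. Rescale $h$ so that the rectangle has height $\pi$. The images of $h_1,\dots,h_4$ are then $-B$, $-B-i\pi$, $A-i\pi$ and $A$, for some $A,B>0$ depending smoothly on $h$. Since $G=g-i\pi\rho_h$ on the real axis, we obtain 1, 3 and the first half of 2.

By reflection, the inverse of $G$ extends to an elliptic function with periods $2(A+B)$ and $2\pi i$. It has simple poles at $0$ and $2A$, with residues $1$ and $-1$. It therefore equals $t(ae^G)$ plus a constant, which we remove by shifting $h$. This gives $h=h(A,B)$. The map $h\mapsto(A,B)$ thus has a smooth left inverse, so it is a local diffeomorphism of two-dimensional spaces.

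Finally, integration by parts gives
\[
\int_{h_3}^{h_4}\rho_h=-\frac1\pi\,\mathrm{Im}\int_{h_3}^{h_4}G\,dt=-h_3+\oint_{|z|=1}t(z)\frac{dz}{2\pi iz}=1-h_3 .
\]
Here we used that $\vartheta$ has mean $0$ on circles in $p<|z|<1$, and mean $1$ on circles in $1<|z|<1/p$. This completes 2.
\end{proof}

From now on $(A,B)$ stays in a small neighbourhood of the point $(A_0,B_0)$ given by Lemma \ref{equil} for our source, and $\eta$ is small. The constants $c,C>0$ are uniform in these parameters.

To two partitions $\alpha,\beta$ we associate the sets of integers
\[
S_+=\{\alpha_i+n-i\}_{i\ge1},\qquad S_-=\{j-1-\beta_j\}_{j\ge1},\qquad S=S_+\cap S_- .
\]
Call the pair \emph{admissible} if both diagrams can be tiled by dominoes and $S_+\cup S_-=\mathbb Z$. Then $S$ has $n$ elements $k_1>\dots>k_n$. Let $c_\alpha$ be the product of the odd hook lengths of $\alpha$ divided by the product of the even ones. In the Appendix we show that, for $\sqrt p<|x_i|<1$,
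\begin{equation}\label{Psi}
\Psi(x):=\Delta(x)\prod_{i,j=1}^n\frac{(px_i/x_j;p)}{\theta(x_ix_j)^{1/2}}
=(p;p)^{1/2}\sum_{\text{admissible}}\pm\,c_\alpha c_\beta\,p^{|\beta|/2}\det\big(x_i^{k_j}\big).
\end{equation}
The sign is $+$ whenever the lengths satisfy $\ell(\alpha)+\ell(\beta)\le n$. With the same signs, define
\[
\cS(A,B,\eta)=\sum_{\text{admissible}}\pm\,m(\alpha,\beta),\qquad
m(\alpha,\beta)=c_\alpha c_\beta\,a^{|\alpha|}b^{|\beta|}\,\Delta(k)\,e_N(q^{k_1},\dots,q^{k_n})>0,
\]
where $e_N$ is the $N$th elementary symmetric function.

\begin{lemma}\label{discrete}
If $\lambda_\mu=e^\omega y(z_\mu)$ with $\omega$ real, and $F_0=\theta(q^2a^2)/\theta(a^2)$, then
\begin{equation}\label{ZS}
\frac{\cZ[\Lambda]}{\cZ[1]}=e^{-NK\omega}\,q^{-N(N-1)/2}\Big(\frac{F_0}{\det\Lambda}\Big)^{N^2/2}\,\frac{\cS(A,B,\eta)}{\cS(A,B,0)} .
\end{equation}
\end{lemma}

\begin{proof}
By homogeneity we may take $\omega=0$. The function $y(z)$ has degree two on the torus $\mathbb C^*/p^{\mathbb Z}$. It has a simple zero at $a$ and is invariant under $z\mapsto1/(qz)$. The symmetric function
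\[
V(z,z')=y(z;z')\,y(z';z)\frac{\theta(zz')}{\theta(q^2zz')}
=\frac{\theta(z/z')\,\theta(z'/z)\,\theta(qzz')^2}{\theta(qz/z')\,\theta(qz'/z)\,\theta(zz')\,\theta(q^2zz')}
\]
is also invariant under $z\mapsto pz$ and $z\mapsto1/(qz)$. It has the same zeros as $(y(z)-y(z'))^2$. Hence
\[
-\frac{(y(z)-y(z'))^2}{V(z,z')}=\tilde F\big(y(z),y(z')\big)
\]
for a symmetric polynomial $\tilde F$ of degree at most two in each variable. The function $V(a,z')$ has a pole at $z'=a/q$, where $y(z')=\infty$. So $\tilde F(0,y')$ has degree at most one. Letting $z'\to z$ gives
\begin{equation}\label{diag}
\tilde F(y,y)=\Big(z\frac{dy}{dz}\Big)^2\,\frac{\theta(q)^2\,\theta(z^2)\,\theta(q^2z^2)}{(p;p)^4\,\theta(qz^2)^2}.
\end{equation}
This equals $F_0$ at $z=a$. It vanishes at the four values $y(z_\mu)$, which are distinct by (\ref{H}). Therefore $\tilde F=F_0F$, with $F$ as in (\ref{F}) and $s_\mu=1/y(z_\mu)$.

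We now apply to $\Psi$ a difference operator of Ruijsenaars type \cite{Rui}, and write the result as a contour integral in the manner of \cite{BC}. Let $q^Ix$ denote $x$ with the coordinates in $I$ multiplied by $q$. For $|I|=N$,
\[
\frac{\Psi(q^Ix)}{\Psi(x)}=q^{N(N-1)/2}\prod_{i\in I,\,j\notin I}\frac1{y(x_i;x_j)}\prod_{i,j\in I}\Big(\frac{\theta(x_ix_j)}{\theta(q^2x_ix_j)}\Big)^{1/2}.
\]
Take distinct $x_j$ close to $a$. In (\ref{Q}), replace $F$ by $\tilde F$, substitute $y_i=y(\zeta_i)$ with $\zeta_i$ on a small circle around $a$, and replace $y_i^n$ by $\prod_jy(\zeta_i;x_j)$. The integral becomes a sum of residues at points where the $\zeta_i$ are $N$ different $x_j$. By (\ref{diag}), the residue of $dy/\big(y(\zeta;x)\tilde F(y,y)^{1/2}\big)$ at $\zeta=x$ is $(\theta(x^2)/\theta(q^2x^2))^{1/2}$. Each pair of variables contributes a factor $V$. So the integral equals $q^{-N(N-1)/2}\sum_{|I|=N}\Psi(q^Ix)/\Psi(x)$.

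As all $x_j\to a$, the integral tends to $F_0^{-N^2/2}Q(s)$. On the other side, the sum over $I$ multiplies $\det(x_i^{k_j})$ by $e_N(q^{k_1},\dots,q^{k_n})$, and
\[
\det(x_i^{k_j})/\Delta(x)\longrightarrow a^{|\alpha|-|\beta|}\Delta(k)\Big/\prod_{j<n}j! .
\]
By (\ref{Psi}) we obtain $Q(s)=\binom nNq^{-N(N-1)/2}F_0^{N^2/2}\,\cS(A,B,\eta)/\cS(A,B,0)$. Letting $\eta\to0$ gives $Q(1,1,1,1)=\binom nN$, and (\ref{ZS}) follows.
\end{proof}

The same limit in (\ref{Psi}) evaluates the denominator:
\begin{equation}\label{S0}
\cS(A,B,0)=\binom nN\prod_{j<n}j!\;\,(p;p)^{n^2-1/2}\,\theta(a^2)^{-n^2/2}.
\end{equation}

\subsection*{The large $N$ limit}

We describe partitions by height functions, following Logan and Shepp \cite{LS} and Vershik and Kerov \cite{VK}. A function of $k\in\mathbb Z$ is identified with a step function of $t$ through $k=\lfloor nt\rfloor$. For an admissible pair put
\[
\xi_+=1_{S_+}-1_{k<n},\quad \xi_-=1_{S_-}-1_{k\ge0},\qquad
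u_+(t)=\int_t^\infty\xi_+,\quad u_-(t)=\int_{-\infty}^t\xi_- .
\]
The functions $u_\pm$ are non-negative, $1$-Lipschitz and compactly supported. Their integrals are $|\alpha|/n^2$ and $|\beta|/n^2$. The particle density is $\rho:=1_S=1_{[0,1]}+(u_--u_+)'$.

Define $\tilde u_\pm$ in the same way from $(-1)^k\xi_\pm(k)$. The domino condition is equivalent to $\sum_k(-1)^k\xi_\pm(k)=0$, and it implies $|\tilde u_\pm|\le u_\pm$.

By part 2 of Lemma \ref{equil}, we can also write $\rho_h=1_{[0,1]}+(u_-^*-u_+^*)'$, with $u_-^*$ supported in $[h_1,h_2]$ and $u_+^*$ in $[h_3,h_4]$. Let
\[
f=(u_--u_-^*)-(u_+-u_+^*),\qquad\text{so that}\quad \rho-\rho_h=f' .
\]
We use the $H^{1/2}$ seminorm
\[
\|w\|^2=-\iint\log|t-t'|\,w'(t)w'(t')\,dt\,dt'=\frac12\iint\Big(\frac{w(t)-w(t')}{t-t'}\Big)^2dt\,dt' .
\]
By Fourier transformation it satisfies $\|w\|_2^2\le C\|w\|_1\|w\|$ and $\|w\|^2\le C\|w\|_2\|w'\|_2$. Define
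\begin{align*}
J&=\int(A-g)u_++\int(B+g)u_-+\tfrac12\big(\|f\|^2+\|\tilde u_+\|^2+\|\tilde u_-\|^2\big),\\
\Phi(\rho)&=\max_{x}\Big[\gamma x-\int(x-t)_+\,\rho(t)\,dt\Big].
\end{align*}
Every term of $J$ is non-negative. The quantity $\Phi(\rho)$ is the first moment of the leftmost part of $\rho$ of mass $\gamma$, so $\Phi(\rho_h)=\varphi(h)$. Choosing $x=t_\gamma$ gives
\begin{equation}\label{Phi}
\Phi(\rho)\ge\varphi(h)-\int_{-\infty}^{t_\gamma}f .
\end{equation}

Put $M=|\alpha|+|\beta|$. We claim that, uniformly over admissible pairs as $n\to\infty$,
\begin{equation}\label{weight}
\log m(\alpha,\beta)=C_n(A,B)-n^2\big[J+\eta\Phi(\rho)\big]+o(n^2+M),
\end{equation}
where $C_n$ depends neither on the pair nor on $\eta$. Indeed, replacing $\log|k-l|$ by its average over two unit cells costs $O(|k-l|^{-2})$. Hence
\[
\log\Delta(k)=\tfrac12n^2\log n+\tfrac12n^2\iint\log|t-t'|\,\rho\,\rho+O(n).
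\]
Expanding around $\rho_h$, the second term is a constant minus $n^2(\int gf+\frac12\|f\|^2)$. The functions $\xi_\pm$ have at most $2\sqrt M$ non-zero values. So formula (\ref{hook}) of the Appendix gives $\log c_\alpha=-\frac12n^2\|\tilde u_+\|^2+O(\sqrt M\log(2+M))$, and likewise for $\beta$. Finally $e_N$ is within a factor $2^n$ of its largest term, which involves the $N$ smallest $k_j$. Adding $-A|\alpha|-B|\beta|$ proves (\ref{weight}).

We also need the estimate
\begin{equation}\label{coer}
\|f\|_1\le\|u_+-u_+^*\|_1+\|u_--u_-^*\|_1\le C(J+\sqrt J).
\end{equation}
Outside a neighbourhood of the closed bands, $|f|\le u_++u_-$ and both $A-g$ and $B+g$ are bounded below. The integral of $|f|$ there is thus at most $CJ$. On a fixed large interval, $f$ differs from its mean by at most $C\|f\|$ in $L^2$. These two facts bound $\|f\|_1$. Now let $t_0=(h_2+h_3)/2$. To the left of $t_0$ we have $u_+^*=0$ and $A-g\ge c$, and to the right $u_-^*=0$ and $B+g\ge c$. On each side this bounds one of the two differences, and the bound on $f$ controls the other. This proves (\ref{coer}).

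Let $\cS^+=\sum m(\alpha,\beta)$ be the sum without signs, and regard $m/\cS^+$ as a probability measure.

\begin{lemma}\label{signs}
Fix a small $\delta>0$. For all sufficiently small $\eta\ge0$ and large $n$, the pairs with $J>\delta$ or $\ell(\alpha)+\ell(\beta)>n$ have probability at most $e^{-cn}$. This remains true when they are weighted by $n^2+M$. Consequently $\log\cS-\log\cS^+$ and its first derivatives in $A,B,\eta$ tend to zero as $n\to\infty$.
\end{lemma}

\begin{proof}
We first construct pairs with small $J$. Let $S_+$ contain all integers up to about $nh_3$, and beyond that point let its counting function follow that of $\rho_h$ to within $O(1)$. We can do this with $S_+$ a union of blocks $\{k,k+1\}$, $k\equiv n \pmod 2$. Build $S_-$ in the same way from the left band, with $k$ even. The pair is admissible. The functions $u_\pm-u_\pm^*$ and $\tilde u_\pm$ are $O(1/n)$, with bounded slopes and supports. So $J\to0$ and $\Phi(\rho)\to\varphi(h)$, which gives
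\[
\log\cS^+\ge C_n-n^2\eta\varphi(h)-o(n^2).
\]
For an arbitrary pair, (\ref{Phi}) and (\ref{coer}) give $J+\eta\Phi(\rho)\ge\eta\varphi(h)+J/2-C\eta^2$ and $M\le Cn^2(1+J)$. There are at most $e^{C\sqrt M}$ pairs of size $M$. By (\ref{weight}), the pairs with $J>\delta$ therefore have weighted probability at most $e^{-cn^2}$ once $\eta^2\ll\delta$.

Suppose now that $J\le\delta$. The functions $f$ and $\tilde u_\pm$ are $1$-Lipschitz, bounded in $L^1$, and have seminorm at most $\sqrt{2\delta}$. They are therefore small in $L^2$ and in $L^\infty$. For each such function $w$ and every $d>0$,
\[
\Big|\int\log|t-t'|\,w'(t')\,dt'\Big|=\Big|\mathrm{p.v.}\!\int\frac{w(t')}{t-t'}\,dt'\Big|\le2d+\sqrt{2/d}\,\|w\|_2 .
\]
So these three logarithmic potentials are bounded everywhere by some $\delta'$ which tends to zero with $\delta$.

The smallest integer outside $S_+$ is $n-\ell(\alpha)$, and the largest outside $S_-$ is $\ell(\beta)-1$. If $\ell(\alpha)+\ell(\beta)>n$, then either some $k\le nt_0$ lies outside $S_+$, or some $k\ge nt_0$ lies outside $S_-$. Consider the first case. Since $f$ and $\tilde u_\pm$ are uniformly small, $S$ has elements of both parities in $[nh_3,nh_4]$. Choose one, $l$, with the parity of $k$, and replace $l$ by $k$ in $S_+$. The new pair $(\hat\alpha,\beta)$ is admissible, and $|\hat\alpha|=|\alpha|-(l-k)$.

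All the positions involved are $O(n^2)$. By the bound on the potentials, $\log\Delta$ changes by $-n\int_{k/n}^{l/n}g+O(n\delta'+\log n)$. By the same bound and (\ref{hook}), $\log c_\alpha$ changes by $O(n\delta'+\log n)$. The change in $\log e_N$ is at most $\eta|l-k|$. Hence
\[
\log\frac{m(\hat\alpha,\beta)}{m(\alpha,\beta)}\ge n\int_{k/n}^{l/n}(A-g-\eta)\,dt-C(n\delta'+\log n)\ge cn .
\]
The last step holds for small $\delta$ and $\eta$, because $A-g\ge0$ everywhere, $A-g$ is bounded away from zero to the left of $(t_0+h_3)/2$, and $l/n\le h_4$.

The second case is symmetric, with $S_-$, the left band and $B+g$. Each new pair arises from at most $Cn^4$ old ones, so the old ones have probability at most $Cn^4e^{-cn}$. The last assertion follows because a derivative multiplies each term by at most $C(n^2+M)$.
\end{proof}

The directions $A$ and $B$ change the masses only at order $\eta$. To obtain $\langle T\rangle$ we therefore need the free energy to second order. Put
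\[
E_n(A,B,\eta)=\frac1{n^2}\log\frac{\cS^+(A,B,\eta)}{\cS(A,B,0)} .
\]
In the rest of this section, $o(\eta^j)$ refers to $\limsup_{n\to\infty}$ followed by $(A,B,\eta)\to(A_0,B_0,0^+)$.

\begin{lemma}\label{second}
There is a constant $\kappa$, depending only on $A_0,B_0,\gamma$, such that
\[
E_n(A,B,\eta)=-\eta\,\varphi(h(A,B))+\kappa\eta^2+o(\eta^2).
\]
\end{lemma}

\begin{proof}
There are only $e^{O(n)}$ pairs with $J\le\delta$. By (\ref{weight}) and Lemma \ref{signs}, used also at $\eta=0$, the difference between $E_n$ and $-\min(J+\eta\Phi)$ over these pairs tends to zero as $n\to\infty$. Let
\[
\kappa=\sup_w\Big[\int_{-\infty}^{t_\gamma}w-\frac12\|w\|^2\Big],
\]
where $w$ ranges over smooth functions with compact support in the open bands. The bands and $t_\gamma$ are here those of $(A_0,B_0)$. We have $0\le\kappa<\infty$, since $\|w\|_1\le C\|w\|$ for such $w$.

For the lower bound, fix $w$. Near $(A_0,B_0,0)$ the density $\rho_h+\eta w'$ takes values in $[0,1]$. Approximate it by blocks as in Lemma \ref{signs}. As $n\to\infty$ we get $J\to\eta^2\|w\|^2/2$, and $\Phi$ tends to a limit which is at most $\varphi(h)-\eta\int_{-\infty}^{x}w$. Here $x$ is the $\gamma$-quantile of $\rho_h+\eta w'$, and it tends to $t_\gamma$. This gives the lower bound.

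For the upper bound, take any sequence $(A,B,\eta)\to(A_0,B_0,0^+)$ and any admissible pairs, and put $w=f/\eta$. By (\ref{Phi}) it suffices to show that
\[
\limsup\Big[\int_{-\infty}^{t_\gamma}w-\frac J{\eta^2}\Big]\le\kappa .
\]
We may assume that the bracket is non-negative. Then (\ref{coer}) gives $J\le C\eta^2$, so $w$ is bounded in $L^1$ and in $H^{1/2}$. Outside any neighbourhood of the closed bands, its $L^1$ norm is $O(J/\eta)\to0$. A subsequence therefore converges weakly in $H^{1/2}$, and strongly in $L^1$, to some $w_\infty$ supported in the closed bands. Along it the upper limit is at most $\int_{-\infty}^{t_\gamma}w_\infty-\frac12\|w_\infty\|^2$. Contracting $w_\infty$ slightly on each band and mollifying approximates it in $H^{1/2}$ by functions allowed in the supremum. So this value is at most $\kappa$.
\end{proof}

We can now finish the proof of Theorem \ref{main}. The function $\log\cS^+$ is convex in $(A,B,\eta)$. By (\ref{S0}), the second derivatives of $n^{-2}\log\cS(A,B,0)$ are bounded uniformly in $n$. So each partial derivative of $E_n$ lies between its two difference quotients with steps $\pm\tau\eta$, up to $O(\tau\eta)$. Applying Lemma \ref{second} and then letting $\tau\to0$ gives
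\begin{equation}\label{dE}
\partial_AE_n=-\eta\,\partial_A\varphi(h)+o(\eta),\quad
\partial_BE_n=-\eta\,\partial_B\varphi(h)+o(\eta),\quad
\partial_\eta E_n=-\varphi(h)+o(1).
\end{equation}

The identity $\theta(x^2)=\prod_\mu\theta(z_\mu x)$ implies $\tr h=2-4\vartheta(a^2)$. Hence $\log(F_0/q)=\frac12\eta\tr h+O(\eta^2)$, and (\ref{ZS}) becomes
\begin{equation}\label{final}
\frac1{N^2}\log\frac{\cZ[\Lambda]}{\cZ[1]}=-\Big(2+\frac KN\Big)\omega-\frac\eta4\tr h+\frac{n^2}{N^2}E_n+\eta^2R(A,B,\eta).
\end{equation}
Here $R$ is smooth and independent of $N$. We have dropped terms which, by Lemma \ref{signs}, vanish together with their first derivatives as $N\to\infty$. That lemma also gives $\cZ[\Lambda]>0$ for large $N$. Note that $\cF(\omega+\eta h)=(2+r)\omega+\eta\cF(h)$.

We have $\log\lambda_\mu=\omega+\eta H_\mu$. In the coordinates $\log\lambda_\mu$, the vector fields $\partial_\omega$, $\partial_\eta$, $\eta^{-1}\partial_A$ and $\eta^{-1}\partial_B$ converge to $(1,1,1,1)$, $h$, $\partial_Ah$ and $\partial_Bh$. These form a basis by Lemma \ref{equil}. By (\ref{dE}), the derivatives of (\ref{final}) along the four fields converge to the corresponding directional derivatives of $-\cF$ at $h(A_0,B_0)$. With (\ref{der}) this gives
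\[
\lambda_\mu\langle T_{\mu\mu}\rangle_\Lambda=\cT_{\mu\mu}\big(h(A_0,B_0)\big)+o(1).
\]

Finally, write the given source as $h=\omega_0+\eta_0\,h(A_0,B_0)$ with $\eta_0>0$. By the implicit function theorem, the equations
\[
\varepsilon^{-1}\log(1+\varepsilon h_\mu)=\omega'+\eta'H_\mu(A,B,\varepsilon\eta')
\]
have a solution $(\omega',\eta',A,B)$ which tends to $(\omega_0,\eta_0,A_0,B_0)$ as $\varepsilon\to0$. So $\Lambda=1+\varepsilon h$ is covered by our coordinates, with $\omega=\varepsilon\omega'$ and $\eta=\varepsilon\eta'$. Since $\cT(h)=\cT(h(A_0,B_0))$, the formula for $\langle T\rangle$ follows. The formula for $\log\cZ$ follows from (\ref{final}) and Lemma \ref{second}. This completes the proof of Theorem \ref{main}.

\section{Discussion and conclusions}\label{conc}

Formula (\ref{answer}) satisfies the sum rule $\tr\cT=4+2r$ of \cite{N}. If the largest eigenvalue $h_4$ is simple and $r\to0$, the complement of $\Omega(h)$ shrinks to two antipodal points. The eigenvalues of $\cT$ are then $(1+r,1+r,1+r,1-r)$ to first order, which is Nishimura's result. The $SO(3)$ symmetry found there is thus a property of the first order in $r$. As $r\to\infty$, the set $\Omega(h)$ concentrates on the lowest eigenspace of $h$. For a generic source, $\cT/\tr\cT$ then tends to a projector of rank one, the same shape as on the critical boundary of \cite{VW}.

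At $r=1$ we can compare numbers. For $h=\mathrm{diag}(0,0,0,1)$, the smallest eigenvalue is $\frac12+(2u-\sin2u)/\pi$, where $u+\sin u=\pi/2$. This gives $(1.7625,1.7625,1.7625,0.7125)$. The Gaussian expansion with an $SO(3)$ ansatz gave about $(1.75,1.75,1.75,0.75)$ \cite{NOS,IN}. For $h=\mathrm{diag}(0,0,1,x^2)$ with $1\le x\le1+r$, the set $\Omega(h)$ projects onto an ellipse inside the unit disc, and
\[
\cT_{33}=\frac{1+x}2,\qquad \cT_{44}=\frac{1+x^{-1}}2,\qquad \cT_{11}=\cT_{22}=\frac32+r-\frac{x+x^{-1}}4 .
\]
So even the $SO(2)$ symmetric vacua form a continuum. At $r=1$ it contains $(2,2,1,1)$ and, for $x=3/2$, the point $(1.96,1.96,1.25,0.83)$. The published $SO(2)$ estimates are $(2.1,2.1,1.0,0.8)$ from the Gaussian expansion and $(1.97,1.96,1.25,0.80)$ from the complex Langevin method \cite{NOS,IN}.

Theorem \ref{main} shows that the $SO(2)$ and $SO(3)$ symmetric vacua selected by masses have equal free energy, so neither is preferred. The simulation in \cite{IN} used an additional fermion bilinear, which was removed after the mass term. Our theorem does not cover that order of limits.

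The origin of the degeneracy is visible in (\ref{gas}). At the symmetric point the colour and flavour eigenvalues are identical particles. Any $N$ of them can be assigned to the colours at no cost in energy, and the entropy of this choice is only of order $N$. The source acts at order $\varepsilon N^2$ and decides the assignment. In the three-matrix model the colour eigenvalues are confined to a line and the flavour eigenvalues are not. There is then no such choice, and the symmetry survives.

We have not treated the four-matrix model with $|\det\cD|$ in place of $\det\cD$, for which simulations show no breaking \cite{AAN}. Nor does the method apply directly to the IKKT model, since it uses the Gaussian action and fermions in the fundamental representation. The solution does suggest a test for that model, namely to vary the direction of the symmetry breaking term as well as its strength. In the present case the residual symmetry depends entirely on this direction.

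\appendix
\section{Appendix}

We first derive (\ref{Psi}). Write $\chi_\alpha$ for the Schur function, regarded as a polynomial in the power sums $P_k$, and $\alpha'$ for the transposed partition. We use the identity
\begin{equation}\label{Albion}
\sum_\alpha c_\alpha\chi_\alpha(x)=\prod_{i,j}(1-x_ix_j)^{-1/2}=\exp\sum_{k\ge1}\frac{P_k^2}{2k},
\end{equation}
where the sum is over partitions that can be tiled by dominoes. It is the $q\to1$ case of a Littlewood identity conjectured by Lee, Rains and Warnaar and proved by Albion \cite{Alb}. Koike's universal character \cite{Koi} is
\[
\chi_{[\alpha,\beta]}(x)=\sum_\pi(-1)^{|\pi|}\chi_{\alpha/\pi}(x)\,\chi_{\beta/\pi'}(x^{-1})
=e^{-\sum_kk\,\partial_{P_k}\partial_{\bar P_k}}\chi_\alpha(P)\chi_\beta(\bar P),
\]
evaluated at $P_k=\sum_{i\le n}x_i^k$ and $\bar P_k=\sum_{i\le n}x_i^{-k}$. If $\ell(\alpha)+\ell(\beta)\le n$, it is the irreducible character of $GL(n)$ with highest weight $(\alpha_1,\alpha_2,\dots,-\beta_2,-\beta_1)$. In that case $\Delta(x)\chi_{[\alpha,\beta]}(x)=\det(x_i^{k_j})$.

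For general $\alpha,\beta$ we use the boson--fermion correspondence \cite{Kac}. Let $\psi(x)=\sum_kx^k\psi_k$ be the creation field. On states of charge zero, $\psi(x_1)\cdots\psi(x_n)$ raises the charge by $n$ and acts on symmetric functions as
\[
\Delta(x)\,\exp\Big(\sum_{i,k}x_i^kP_k/k\Big)\exp\Big(-\sum_{i,k}x_i^{-k}\partial_{P_k}\Big).
\]
Its matrix element from $\chi_{\beta'}$ to $\chi_\alpha$ is $(-1)^{|\beta|}\Delta(x)\chi_{[\alpha,\beta]}(x)$. The occupied sites of these two states are $\mathbb Z\setminus S_-$ and $S_+$. So the matrix element vanishes unless $S_+\cup S_-=\mathbb Z$, and then it is $\pm\det(x_i^{k_j})$.

It remains to sum $c_\alpha c_\beta\,p^{|\beta|/2}\chi_{[\alpha,\beta]}$. By (\ref{Albion}) the sum factorizes over $k$. For each $k$, a two-dimensional Gaussian integral gives
\[
e^{-k\,\partial_P\partial_{\bar P}}\exp\frac{P^2+p^k\bar P^2}{2k}
=(1-p^k)^{-1/2}\exp\frac{P^2+p^k\bar P^2-2p^kP\bar P}{2k(1-p^k)} .
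\]
Since $\log(z;p)=-\sum_kz^k/(k(1-p^k))$, the product over $k$ is $(p;p)^{-1/2}\Psi(x)/\Delta(x)$. This proves (\ref{Psi}) as an identity of power series graded by $|\alpha|+|\beta|$. By (\ref{hook}) below, $c_\alpha$ grows subexponentially in $|\alpha|$. The series therefore converges absolutely for $\sqrt p<|x_i|<1$.

We now turn to the formula for $c_\alpha$. The hook lengths of $\alpha$ are the differences $l-k$ with $k<l$, $l\in S_+$ and $k\notin S_+$. Hence
\[
\log c_\alpha=-\sum_{k<l}(-1)^{k+l}\,1_{S_+}(l)\,\big(1-1_{S_+}(k)\big)\log(l-k).
\]
Substituting $1_{S_+}=1_{k<n}+\xi_+$ gives
\begin{equation}\label{hook}
\log c_\alpha=\sum_{k<l}(-1)^{k+l}\xi_+(k)\xi_+(l)\log(l-k)+\sum_k\xi_+(k)\,d(k-n).
\end{equation}
Up to sign, each $d(j)$ is a partial sum of the alternating series $\sum_i(-1)^i\log i$ with at most $|j|$ terms, so $|d(j)|\le\log(2+|j|)$. The reflection $k\mapsto n-1-k$ gives the corresponding formula for $c_\beta$ in terms of $\xi_-$.

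\end{document}
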